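\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Rationals}{\mathbb{Q}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{examples}[theorem]{Examples}

\begin{document}

\title{No-Free-Lunch in the Continuum by the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random objective function has the No-Free-Lunch property when the law of the performance of a search
algorithm does not depend on the algorithm. Alabert, Berti, Caballero and Ferrante proved, by Fourier
analysis, that a measurable second-order process on $[0,1]$ with this property is constant. We give a short
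proof that uses only the axioms of probability, the definition of the product $\sigma$-field and the
pigeonhole principle. It involves no integration. It also needs no moments, works on every uncountable
domain, and uses a single performance measure, the best value observed.
\end{abstract}

\section{Introduction}\label{sec:Intro}

The \emph{No-Free-Lunch} (NFL) theorem of Wolpert and Macready \cite{WM} says that no search algorithm has an
advantage over another when the objective is drawn uniformly from the functions between two finite sets.
Schumacher, Vose and Whitley \cite{SVW} and Igel and Toussaint \cite{IT} determined which other sets of
functions, and which other distributions, behave in the same way.

Auger and Teytaud \cite{AT} found that the picture changes for measurable random functions on a continuum.
Alabert, Berti, Caballero and Ferrante then identified the models that survive
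\cite[Theorem 3.9 and Corollary 3.10]{ABCF}: if a measurable second-order process on $[0,1]$ has the NFL
property, each of its variables is almost surely equal to one and the same random variable. (We refer
throughout to the arXiv version of \cite{ABCF}.) Their proof adapts an argument of Crum \cite{Crum}. After three
preparatory lemmas, the process is extended to the real line and multiplied by a Gaussian weight. The theorems
of Fubini and Plancherel, with dominated convergence applied twice, then show that its covariance function is
continuous at the origin.

Our aim is to prove this theorem without that machinery. Fix a level $q$. Under NFL, the probability that
$f(t)\le q<f(s)$ is the same for all $s\ne t$. Measurability allows us to attach countably many labels to the
points of the domain so that this probability is small whenever $s$ and $t$ have the same label. In an
uncountable domain two points share a label, and so the probability is zero.

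Some of this is known in other forms. Hammond and Sun \cite{HS}, working with a measure on the index set,
showed that a continuum of pairwise exchangeable variables is jointly measurable only in degenerate cases.
NFL implies pairwise exchangeability, so we claim no novelty for the removal of the moment condition. The
labelling (Lemma \ref{lem:labels}) is a version, for events, of the classical fact that the variables of a
measurable process form a separable set for convergence in probability. That fact belongs to the theory of
measurable modifications; see Chung and Doob \cite{CD}, Cohn \cite{Cohn}, Hoffmann-J{\o}rgensen \cite{HJ} and
the recent account by Ondrej\'at and Seidler \cite{OS}. We prove the version we need directly, by the textbook
method of checking that the good sets form a $\sigma$-field. Cutting the objective at a level is also the first
step of Vose \cite{Vose}, who treats the non-probabilistic NFL of \cite{RVW} and shows that the members of a
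permutation-closed set of Borel functions on $[0,1]$ are almost everywhere constant.

What we contribute is the reduction of the theorem to a pigeonhole argument on events. It shows at no extra
cost that NFL with respect to the minimum alone is enough, a case left for further study in
\cite[Section 4]{ABCF}.

Section \ref{sec:Prelim} fixes the terminology. Section \ref{sec:Main} contains the proof, which consists of
Lemma \ref{lem:labels} and Theorem \ref{thm:main} and relies on none of the results just cited. Section
\ref{sec:Conc} compares it with other routes and lists what it leaves open.

\section{Preliminaries}\label{sec:Prelim}

The setting is that of \cite{ABCF}, except that the domain may be any infinite set $T$ with a $\sigma$-field
$\mathcal T$. In \cite{ABCF}, $T=[0,1]$ and $\mathcal T$ is the Borel $\sigma$-field.

\subsection{Algorithmic concepts}

An \emph{algorithm} $A$ evaluates a function $h\colon T\to\Reals$ at distinct points $t_1,t_2,\dots$, each
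determined by the earlier points and the values found there. We write
\[
A_Y^m(h):=(h(t_1),\dots,h(t_m)).
\]
A \emph{performance measure} is a function $C\colon\bigcup_{m\ge1}\Reals^m\to\Reals$ that is Borel on each
$\Reals^m$. The one that matters in minimisation is
\[
C_{\min}(y_1,\dots,y_m):=\min\{y_1,\dots,y_m\}.
\]
Our proof only uses algorithms whose first two points are fixed in advance. It is therefore unaffected if the
class of algorithms is enlarged, for instance by allowing random choices.

\subsection{Probability concepts}

Let $(\Omega,\mathcal F,P)$ be a probability space. The \emph{product $\sigma$-field}
$\mathcal F\otimes\mathcal T$ is the smallest $\sigma$-field on $\Omega\times T$ containing the rectangles
$F\times S$, with $F\in\mathcal F$ and $S\in\mathcal T$. The \emph{sections} of a set
$E\in\mathcal F\otimes\mathcal T$ are
\[
E_t:=\{\omega\in\Omega:\ (\omega,t)\in E\},\qquad t\in T.
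\]
They belong to $\mathcal F$, because this is true for rectangles and taking sections commutes with complements
and unions.

A \emph{stochastic process} is a family $f=\{f(t),\ t\in T\}$ of real random variables on $\Omega$. It is
\emph{measurable} if $(\omega,t)\mapsto f(t,\omega)$ is $\mathcal F\otimes\mathcal T$-measurable. Running an
algorithm on each path $t\mapsto f(t,\omega)$ gives a function of $\omega$, which we denote by $A_Y^m(f)$.

\section{Main results}\label{sec:Main}

\begin{dfn}[{\cite[Definitions 3.1 and 3.2]{ABCF}}]
A process $f$ has the \emph{NFL property with respect to $C$} if, for each $m$, the law of $C(A_Y^m(f))$ is the
same for all algorithms $A$. It has the \emph{NFL property} if this holds for every performance measure $C$.
\end{dfn}

\begin{remark}\label{rem:two}
Given $s\ne t$, there is an algorithm that evaluates first at $s$ and then at $t$. Taking $m=1$ and $m=2$, we
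see that under NFL with respect to $C_{\min}$ neither the law of $f(s)$ nor the law of $\min\{f(s),f(t)\}$
depends on the pair $s\ne t$.
\end{remark}

\begin{examples}\label{ex}
The following are instances of \cite[Examples 3.4]{ABCF}. They serve only to show that the theorem is sharp.
\begin{enumerate}
\item If $f(t)=X$ for all $t$, where $X$ is a random variable, then $f$ is measurable. Every algorithm observes
$(X,\dots,X)$, so $f$ has the NFL property.
\item Let the $f(t)$ be independent and uniform on $\{0,1\}$. An algorithm $A$ and a vector $y\in\{0,1\}^m$
determine distinct points $t_1,\dots,t_m$ such that
\[
\{A_Y^m(f)=y\}=\{f(t_1)=y_1,\dots,f(t_m)=y_m\}.
\]
This event has probability $2^{-m}$, so $f$ has the NFL property. If $T$ is countable and $\mathcal T$ contains
all its subsets, $f$ is also measurable.
\end{enumerate}
\end{examples}

We need one lemma. For $E\in\mathcal F\otimes\mathcal T$, call a map $c$ from $T$ into a countable set an
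\emph{$\varepsilon$-labelling} of $E$ if
\[
c(s)=c(t)\quad\Longrightarrow\quad P(E_s\setminus E_t)\le\varepsilon .
\]

\begin{lemma}\label{lem:labels}
Every $E\in\mathcal F\otimes\mathcal T$ has an $\varepsilon$-labelling for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
It suffices to check that the sets with this property include the rectangles and form a $\sigma$-field. A
rectangle $F\times S$ is labelled by the indicator of $S$. A labelling of $E$ also serves for its complement,
since $E^{\mathrm c}_s\setminus E^{\mathrm c}_t=E_t\setminus E_s$.

Now let $E=\bigcup_{n\ge1}E^n$, and let $c_n$ be an $(\varepsilon/2^{n+1})$-labelling of $E^n$. For each $t$,
countable additivity gives a least $N=N(t)\ge1$ with
$P\big(E_t\setminus\bigcup_{n\le N}E^n_t\big)\le\varepsilon/2$. Label $t$ by the finite string
\[
c(t):=\big(c_1(t),\dots,c_{N(t)}(t)\big).
\]
There are countably many such strings. If $s$ and $t$ receive the same string, of length $N$, then
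\[
P(E_s\setminus E_t)\le P\Big(E_s\setminus\bigcup_{n\le N}E^n_s\Big)+\sum_{n\le N}P(E^n_s\setminus E^n_t)
\le\frac\varepsilon2+\frac\varepsilon2 . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $T$ be uncountable, and let $f=\{f(t),\ t\in T\}$ be a measurable process with the NFL property with
respect to $C_{\min}$. Then there is a random variable $X$ such that $P\{f(t)=X\}=1$ for every $t\in T$.
\end{theorem}

\begin{proof}
Fix $q\in\Rationals$ and let $E:=\{(\omega,t):\ f(t,\omega)>q\}\in\mathcal F\otimes\mathcal T$. By Remark
\ref{rem:two}, the number
\[
p:=P(E_s\setminus E_t)=P\{f(s)>q\}-P\big\{\min\{f(s),f(t)\}>q\big\}
\]
is the same for all $s\ne t$. Given $\varepsilon>0$, take an $\varepsilon$-labelling of $E$. Since $T$ is
uncountable, two distinct points have the same label, so $p\le\varepsilon$. Hence $p=0$.

Consequently, for all $s\ne t$,
\[
P\{f(t)<f(s)\}\le\sum_{q\in\Rationals}P\{f(t)\le q<f(s)\}=0 .
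\]
Exchanging $s$ and $t$ gives $f(s)=f(t)$ almost surely. Take $X:=f(t_0)$ for any $t_0\in T$.
\end{proof}

The NFL property includes NFL with respect to $C_{\min}$, and $[0,1]$ is uncountable. The main theorem of
\cite{ABCF} and its corollary are therefore contained in the following special case, which assumes no moments.

\begin{corollary}\label{cor:ABCF}
If $\{f(t),\ t\in[0,1]\}$ is a measurable process with the NFL property, then $P\{f(t)=f(0)\}=1$ for every
$t\in[0,1]$.
\end{corollary}

We close the section by reviewing the role of each hypothesis of Theorem \ref{thm:main}.
\begin{itemize}
\item Measurability supplies the labels, and uncountability makes two of them coincide. The second of Examples
\ref{ex}, taken first on an uncountable and then on a countable domain, shows that neither can be dropped.
\item NFL is used for $m=1$ and $m=2$ only, and neither value suffices alone. On $[0,1]$, the process
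$f(t)=\cos(t+U)$, with $U$ uniform on $[0,2\pi]$, satisfies the condition for $m=1$. The deterministic function
equal to $1$ at the origin and to $0$ elsewhere satisfies it for $m=2$. Both are measurable, and the
conclusion fails for both.
\end{itemize}

\section{Conclusion and open questions}\label{sec:Conc}

The proof in \cite{ABCF} establishes that $f(s)$ and $f(t)$ are close whenever $s$ and $t$ are close. Under NFL
all pairs of points are alike, so it is enough to find \emph{one} close pair of variables, wherever its two
points lie. Such a pair can be found by counting. This is why the domain needs no topology, translations or
measure, and why no expectation is ever taken.

The Fourier argument could be abbreviated by quoting the continuity of translations in $L^2(\Reals)$. One could
also start from the theorem of Hammond and Sun, or from the separability of measurable processes. In each case
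the essential step would lie inside the quoted result. Here that step is Lemma \ref{lem:labels}, and it is
proved in full. Because the lemma concerns sets, it requires neither a metric on random variables nor
approximation by simple functions.

Of the two questions raised in \cite[Section 4]{ABCF}, the following parts remain outside our argument.
\begin{itemize}
\item We have not considered noisy objectives, for which an algorithm may profit from evaluating the same point
again.
\item For measurable processes on uncountable domains, Theorem \ref{thm:main} settles the case of the
performance measure $C_{\min}$. Finite domains behave differently; see Griffiths and Orponen \cite{GO}. We have
not tried to characterise the other performance measures that force a measurable process to be constant.
\end{itemize}

\end{document}
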